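\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{exam}[thm]{Example}

\newcommand{\I}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bF}{\boldsymbol{F}}
\newcommand{\bi}{{\boldsymbol{i}}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\hz}{\hat{\zeta}^1}
\newcommand{\osc}{\operatorname{osc}}

\title{On the exact range of consistency of the checkerboard estimator of a multivariate dependence measure}
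\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The copula-based measure $\zeta^1$ of the dependence of a random variable $Y$ on a $d$-dimensional vector $\bX$ is estimated by aggregating the empirical copula to a checkerboard of resolution $N$. Griessenberger, Junker and Trutschnig proved strong consistency for continuous distributions and $N=\lfloor n^s\rfloor$ with $s<1/(2d)$, and conjectured it for $s<1/d$. We determine, for each distribution of $(\bX,Y)$, continuous or not, all sequences $N\to\infty$, $N\le n$, for which the estimator is consistent. The condition is that the observations at which $Y$ is not determined by $\bX$ occupy only $o(n)$ cubes of the grid. Weak and strong consistency coincide, and the criterion also covers data-dependent resolutions. In particular, consistency holds for all distributions if and only if $N^d/n\to0$, so the conjecture is true and sharp. We also compute the limit at and beyond the threshold for absolutely continuous predictors, prove convergence of the whole estimated linkage in the metric $D_1$, and show that the exponent with the smallest worst-case error over Lipschitz kernels is $1/(d+2)$.
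\end{abstract}

\section{Introduction}

Let $\bX=(X_1,\ldots,X_d)$ be a vector of predictors, let $Y$ be a real response, and let $(\bX_1,Y_1),(\bX_2,Y_2),\ldots$ be independent copies of $(\bX,Y)$. Extending \cite{T11}, Griessenberger, Junker and Trutschnig \cite{GJT} introduced a scale-invariant number $\zeta^1(\bX,Y)\in[0,1]$. For continuous distributions it vanishes exactly under independence and equals $1$ exactly when $Y$ is a function of $\bX$. It is an $L^1$ counterpart of the coefficient of Azadkia and Chatterjee \cite{AC}.

The estimator proposed in \cite{GJT} evaluates $\zeta^1$ at the $N$-checkerboard approximation of the empirical copula. The main theorem of that paper \cite[Theorem 6.4]{GJT} gives strong consistency for continuous distributions and $N=\lfloor n^s\rfloor$ with $0<s<\frac1{2d}$. Three questions are left open in its Remark 6.5 and Section 7:
\begin{enumerate}
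\item[(Q1)] Is the estimator consistent for all $s\in(0,\frac1d)$, as conjectured there?
\item[(Q2)] Is it consistent for discrete and mixed distributions?
\item[(Q3)] Is $s=\frac1{d+1}$ the best exponent when the dependence structure is unknown?
\end{enumerate}
The exponent in (Q3) is the one used by the R-package \textit{qmd}. For every $d$ it lies outside the range of the theorem.

Related work has concentrated on $d=1$. Consistency for $s<\frac12$ is due to \cite{JGT}, and checkerboard estimators of other dependence measures are studied in \cite{ALFT,Rockel,Siburg,SDS}. Sch\"arer and Trutschnig \cite{ST} obtain uniform convergence of continuous Markov kernels, again for $s<\frac12$. Ansari and Wiesel \cite{AW} prove the rate $n^{-1/3}$ for Lipschitz kernels. Similar estimators on deterministic grids are based on the adapted empirical measure \cite{BBBW,Wiesel}.

Our main result (Theorem \ref{thm:main}) replaces the sufficient condition of \cite{GJT} by a characterization, valid for each single distribution. Let $S$ be the set of $\bx$ for which the law of $Y$ given $\bX=\bx$ is not a point mass, let $\bF$ be the vector of marginal distribution functions of $\bX$, and let $R_N^\bi$ run through the cubes of side $1/N$ in the regular partition of $(0,1]^d$. Then, for $N=N(n)\to\infty$ with $N\le n$, the estimator is consistent if and only if
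\begin{equation}\label{eq:kappa}
\kappa_{n,N}:=\sum_{\bi}\min\Big\{\PP\big(\bF(\bX)\in R_N^\bi,\ \bX\in S\big),\ \frac1n\Big\}\longrightarrow0 .
\end{equation}
Nothing is assumed about the marginals, and a single null set serves for all sequences. Since $\kappa_{n,N}\le N^d/n$, both (Q1) and (Q2) have an affirmative answer. If the quality of an exponent is measured by its worst-case error over Lipschitz kernels, the answer to (Q3) is negative (Theorem \ref{thm:rate}).

The sufficiency part is close in spirit to the theory of histograms. Lugosi and Nobel \cite{LN,Nobel} showed that data-dependent partitions with $o(n)$ shrinking cells and limited complexity give consistent density and regression estimates. The equivalence of weak and strong $L^1$ consistency, and the combination of continuous approximation with bounded differences, are also familiar from that theory \cite{DG,DGL}. The characterization needs two further ingredients. The first is a strict Jensen inequality, which shows that sparsely occupied cubes cause a bias that cannot cancel. The second is a comparison of the rank grid with the population grid, which remains valid when there are ties and when the grids are displaced by many cubes.

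The paper proceeds as follows. Section 2 fixes the notation and writes the estimator as a sum over cubes. Section 3 isolates its bias, and Section 4 contains the counting arguments. The characterization and its consequences are given in Section 5. Section 6 treats the choice of the resolution. Two longer proofs are placed in Appendix \ref{app}.

\section{Notation and preliminaries}

We put $\rho=d+1$ and $\I=[0,1]$, write $\lambda^d$ for Lebesgue measure, and equip $\I^d$ with the maximum norm. The Euclidean norm is $|\cdot|_2$. Unless stated otherwise, $\|\cdot\|$ is the norm of $L^1(\I)$. If $V_1,V_2$ are $\I$-valued random variables with distribution functions $H_1,H_2$ and quantile functions $H_1^-,H_2^-$, then
\begin{equation}\label{eq:W1}
\|H_1-H_2\|=\|H_1^--H_2^-\|\le\E|V_1-V_2| .
\end{equation}

For a $\rho$-dimensional copula $C$, let $\mu_C$ be its probability measure, $C^j$ the copula of its first $j$ coordinates, and $K_C$ the Markov kernel of the last coordinate given the others. Let $m_C(\bu)\in L^1(\I)$ be the function $y\mapsto K_C(\bu,[0,y])-y$. By \cite[Lemma 5.1]{GJT} the dependence measure, which takes values in $[0,1]$, is
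\[
\zeta^1(C)=3\int_{\I^d}\|m_C(\bu)\|\,d\mu_{C^d}(\bu).
\]

The marginal distribution functions $F_1,\ldots,F_d,G$ of $(\bX,Y)$ are arbitrary. For $r\in\I$ put $G^r(t)=(1-r)G(t-)+rG(t)$, and define $\bF^{\br}$ and $\bF^-$ coordinatewise. Let $(\bxi,\xi')$ be uniform on $\I^d\times\I$ and independent of $(\bX,Y)$. The distribution function $A$ of
\[
(\bU,V):=\big(\bF^{\bxi}(\bX),G^{\xi'}(Y)\big)
\]
is the multilinear copula of $(\bX,Y)$, and $\bX=\bF^-(\bU)$ and $Y=G^-(V)$ almost surely \cite{GNR,Rue}. For continuous marginals $A$ is the unique copula. The quantity to be estimated is $\zeta^1(A)$.

Let $F_{n1},\ldots,F_{nd},G_n$ be the empirical marginal distribution functions. The rank intervals are $J_{kj}=(F_{nj}(X_{kj}-),F_{nj}(X_{kj})]$. For fixed $j$, any two of them are equal or disjoint. The empirical multilinear copula spreads mass $1/n$ uniformly over each of the boxes $J_{k1}\times\cdots\times J_{kd}\times(G_n(Y_k-),G_n(Y_k)]$, $k\le n$.

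For $N\le n$ put $I_a=(\frac{a-1}N,\frac aN]$ and $R_N^\bi=I_{i_1}\times\cdots\times I_{i_d}$. Redistributing the mass uniformly within each $R_N^\bi\times I_b$ gives the empirical checkerboard copula $\hat A_{n,N}$. The estimator of \cite{GJT} is
\[
\hz_{n,N}:=\zeta^1(\hat A_{n,N}).
\]
A \emph{resolution sequence} is a sequence of integers $N(n)\in\{1,\ldots,n\}$ with $N(n)\to\infty$. For an array of random variables, $Z_{n,N}=o(1)$ will always mean
\[
\lim_{N_0\to\infty}\ \sup_{n\ge N\ge N_0}|Z_{n,N}|=0\qquad\text{almost surely.}
\]
Outside one null set, such an array tends to zero along every resolution sequence.

Let $\Delta_n$ be the largest uniform distance between an empirical and a true marginal distribution function, and put $\delta_{n,N}=\Delta_n+1/N$ and $\varepsilon_n=\sqrt{2\log n/n}$. The Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart} gives $\PP(\Delta_n>t)\le2\rho e^{-2nt^2}$. Hence $\Delta_n\le\varepsilon_n$ eventually almost surely, and $\E\Delta_n\le2\rho/\sqrt n$.

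We also use McDiarmid's inequality \cite{McD}. If $Z$ is a function of $n$ independent variables and changes by at most $c/n$ when one of them is changed, then
\begin{equation}\label{eq:McD}
\PP(|Z-\E Z|>t)\le2e^{-2nt^2/c^2}.
\end{equation}
If all $Z_{n,N}$ have this property with $c=1$, a union bound and the Borel--Cantelli lemma give
\begin{equation}\label{eq:conc}
\max_{N\le n}|Z_{n,N}-\E Z_{n,N}|\le\varepsilon_n\quad\text{eventually, almost surely.}
\end{equation}
Let $\E_{\bX}$ denote conditional expectation given $\bX_1,\ldots,\bX_n$. The responses are conditionally independent, so \eqref{eq:conc} holds with $\E_{\bX}$ in place of $\E$ if the bound on the changes is known only for $Y_1,\ldots,Y_n$.

The share of observation $k$ in the cube $R_N^\bi$ is
\[
w_{k\bi}:=\lambda^d\{\br:\bF_n^{\br}(\bX_k)\in R_N^\bi\}=\prod_{j=1}^d\frac{\lambda(J_{kj}\cap I_{i_j})}{\lambda(J_{kj})}.
\]
These weights depend only on the predictors, and $\sum_\bi w_{k\bi}=1$. Put $W_\bi=\sum_kw_{k\bi}$. Sums involving weights extend over the cubes with $W_\bi>0$, and for these we put $\pi_{k\bi}=w_{k\bi}/W_\bi$ and $\pi_\bi=(\pi_{k\bi})_{k\le n}$.

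Finally, let $K(\bx,\cdot)$ be a regular conditional distribution of $Y$ given $\bX=\bx$, and let $S$ be the Borel set on which it is not a point mass. Define elements $\psi(t)$ and $m(\bx)$ of $L^1(\I)$ by
\[
\psi(t)(y)=\psi_y(t):=\lambda\{r:G^r(t)\le y\}-y,\qquad m(\bx)(y):=\int\psi_y(t)\,K(\bx,dt).
\]
Note that $\psi_y$ takes values in $[-y,1-y]$.

\begin{lem}\label{lem:rep}
\begin{enumerate}
\item $m_A(\bU)=m(\bX)$ almost surely. In particular, $\zeta^1(A)=3\,\E\|m(\bX)\|$.
\item On $R_N^\bi$ we have $\|m_{\hat A_{n,N}}-\sum_k\pi_{k\bi}\psi(Y_k)\|\le\delta_{n,N}$. In particular,
\[
\big|\tfrac13\hz_{n,N}-T_{n,N}\big|\le\delta_{n,N},\qquad\text{where }T_{n,N}:=\frac1n\sum_\bi\Big\|\sum_kw_{k\bi}\psi(Y_k)\Big\|.
\]
\end{enumerate}
\end{lem}

\begin{proof}
For each $y$ we have $\PP(V\le y\mid\bX,\bxi)=m(\bX)(y)+y$. Since $\bU$ is a function of $(\bX,\bxi)$ and $\bX$ is almost surely a function of $\bU$, this also equals $\PP(V\le y\mid\bU)$. This proves (1).

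Under $\hat A_{n,N}$ the set $R_N^\bi\times\I$ has mass $W_\bi/n$. The conditional distribution function on $R_N^\bi$ is $\sum_k\pi_{k\bi}H_k$, where $H_k$ is the distribution function of $(\lceil NG_n^{\xi'}(Y_k)\rceil-\xi'')/N$ for a fixed sample and independent uniform $\xi',\xi''$. This variable is within $\delta_{n,N}$ of $G^{\xi'}(Y_k)$, so (2) follows from \eqref{eq:W1}.
\end{proof}

\section{The bias of the checkerboard estimator}

We first show that every measurable function of the predictors is, on average, almost constant on the empirical cubes. Let $h$ be a bounded Borel map from $\mathbb R^d$ to a separable Banach space $(\mathbb B,\|\cdot\|)$, and define
\[
\osc_{n,N}(h):=\frac1n\sum_\bi\sum_{k,l}w_{k\bi}\pi_{l\bi}\|h(\bX_k)-h(\bX_l)\|.
\]
Let $\bz_\bi$ be the centre of $R_N^\bi$.

\begin{lem}\label{lem:osc}
Let $g:\I^d\to\mathbb B$ be $L$-Lipschitz and put $e(\bx)=\int\|h(\bx)-g(\bF^{\br}(\bx))\|\,d\lambda^d(\br)$. Then
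\begin{equation}\label{eq:osc}
\frac12\osc_{n,N}(h)\le\frac1n\sum_{k,\bi}w_{k\bi}\|h(\bX_k)-g(\bz_\bi)\|\le\frac1n\sum_ke(\bX_k)+L\delta_{n,N}.
\end{equation}
Moreover, $\osc_{n,N}(h)=o(1)$.
\end{lem}

\begin{proof}
The first inequality follows by inserting $g(\bz_\bi)$. If $\bF_n^{\br}(\bX_k)\in R_N^\bi$, then $\bF^{\br}(\bX_k)$ is within $\delta_{n,N}$ of $\bz_\bi$. Integration over $\br$ gives the second inequality.

Lipschitz maps are dense in $L^1(\mu_{A^d};\mathbb B)$, and $h(\bX)=h(\bF^-(\bU))$ almost surely. So for each rational $\varepsilon>0$ we may choose $g$ with $\E e(\bX)=\E\|h(\bX)-g(\bU)\|<\varepsilon$. The last assertion now follows from \eqref{eq:osc} and the strong law of large numbers.
\end{proof}

The responses in one cube therefore behave like a sample from a single conditional law. Let $Y_1^{\bx},Y_2^{\bx},\ldots$ be independent with law $K(\bx,\cdot)$. For a finite probability vector $\pi$ put
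\[
\gamma(\bx,\pi):=\E\Big\|\sum_l\pi_l\psi(Y_l^{\bx})\Big\|-\|m(\bx)\|,\qquad
\alpha(\bx):=\frac12\Big(\E\|\psi(Y_1^{\bx})\|-\|m(\bx)\|\Big).
\]
Both quantities lie in $[0,1]$. The next lemma bounds $\gamma$ from below in terms of the number of observations alone.

\begin{lem}\label{lem:gap}
If $\pi$ has at most $M$ non-zero entries, then
\[
2\alpha(\bx)^M\le\gamma(\bx,\pi)\le\tfrac12|\pi|_2 .
\]
Moreover, $\alpha=0$ outside $S$, and $\alpha(\bX)>0$ almost surely on $\{\bX\in S\}$.
\end{lem}

\begin{proof}
Discard the zero entries of $\pi$, leaving $M'\le M$ entries. Fix $y$, and write $Z_l=\psi_y(Y_l^{\bx})$ and $Z=\sum_l\pi_lZ_l$. Since $\operatorname{Var}Z_l\le\frac14$, we have $\E|Z|-|\E Z|\le\frac12|\pi|_2$. This gives the upper bound.

For the lower bound we use the identity $\E|Z|-|\E Z|=2\min\{\E Z^+,\E Z^-\}$ for the positive and negative parts. Restrict the expectation to the event that all $Z_l$ are positive. Since $Z_1\le1$, we get
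\[
\E Z^+\ge\E Z_1^+\,\PP(Z_1>0)^{M'-1}\ge(\E Z_1^+)^M .
\]
Likewise $\E Z^-\ge(\E Z_1^-)^M$. The same identity shows that $\min\{\E Z_1^+,\E Z_1^-\}$ has integral $\alpha(\bx)$ over $y\in\I$. Jensen's inequality now yields the lower bound.

Clearly $\alpha=0$ outside $S$. The set $E_0=\{t:G(t)>0,\ G^-(G(t))=t\}$ carries the law of $Y$, so $K(\bX,E_0)=1$ almost surely. For $t<t'$ in $E_0$ we have $0<G(t)<G(t')$ and $G^r(t')>G(t)$ for all $r>0$. Hence, as $y\downarrow G(t)$,
\[
\psi_y(t)\to1-G(t)>0\qquad\text{and}\qquad\psi_y(t')\to-G(t)<0 .
\]
The two functions have opposite signs on an interval, so $\|\psi(t)+\psi(t')\|<\|\psi(t)\|+\|\psi(t')\|$. If $\bx\in S$ and $K(\bx,E_0)=1$, then $Y_1^{\bx}\ne Y_2^{\bx}$ with positive probability. Therefore
\[
\|m(\bx)\|\le\tfrac12\E\|\psi(Y_1^{\bx})+\psi(Y_2^{\bx})\|<\E\|\psi(Y_1^{\bx})\|.\qedhere
\]
\end{proof}

\begin{prop}\label{prop:exp}
For every distribution of $(\bX,Y)$,
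\[
\hz_{n,N}=\zeta^1(A)+3\Gamma_{n,N}+o(1),\qquad\text{where }\Gamma_{n,N}:=\frac1n\sum_{k,\bi}w_{k\bi}\,\gamma(\bX_k,\pi_\bi)\ge0 .
\]
\end{prop}

\begin{proof}
Changing $Y_k$ changes $T_{n,N}$ by at most $\frac1n\sum_\bi w_{k\bi}=\frac1n$. By Lemma \ref{lem:rep} and the conditional form of \eqref{eq:conc}, we have $\frac13\hz_{n,N}=\E_{\bX}T_{n,N}+o(1)$.

Let $q(\bx,\cdot)$ be the quantile function of $K(\bx,\cdot)$, and let $\xi_1,\ldots,\xi_n$ be independent uniform variables, independent of the sample. Then
\[
\E_{\bX}T_{n,N}=\frac1n\sum_{k,\bi}w_{k\bi}\,\E_{\bX}\Big\|\sum_l\pi_{l\bi}\psi\big(q(\bX_l,\xi_l)\big)\Big\|.
\]
Define the bounded Borel map $\theta:\mathbb R^d\to L^1(\I^2)$ by $\theta(\bx)(v,y)=\psi_y(q(\bx,v))$. Replacing $q(\bX_l,\xi_l)$ by $q(\bX_k,\xi_l)$ changes the last display by at most $\osc_{n,N}(\theta)=o(1)$. After this replacement it equals $\bar m_n+\Gamma_{n,N}$, where
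\[
\bar m_n:=\frac1n\sum_k\|m(\bX_k)\|.
\]
By the strong law, $\bar m_n\to\frac13\zeta^1(A)$ almost surely.
\end{proof}

\section{Occupied cubes}

Let $\hat O_{n,N}$ be the number of cubes $R_N^\bi$ that contain a point $\bF_n(\bX_k)$ with $\bX_k\in S$. We call $k$ and $l$ \emph{neighbours} if $w_{k\bi}w_{l\bi}>0$ for some $\bi$, and write $M_k$ for the number of neighbours of $k$, including $k$. When there are ties, one observation may be spread over many cubes. The following deterministic lemma shows that $\hat O_{n,N}$ still controls the weights.

\begin{lem}\label{lem:count}
\begin{enumerate}
\item The observations with $\bX_k\in S$ have at most $2^d\hat O_{n,N}$ distinct weight vectors $(w_{k\bi})_\bi$.
\item For each $M\in\mathbb N$, at least $\hat O_{n,N}-3^dn/M$ indices $k$ satisfy $\bX_k\in S$ and $M_k\le M$.
\end{enumerate}
\end{lem}

\begin{proof}
A rank interval whose right endpoint lies in $I_a$ is either contained in $I_a$, or it is the unique rank interval of that coordinate containing $\frac{a-1}N$. Given the cube of $\bF_n(\bX_k)$, there are thus at most two possibilities for each of the $d$ factors of the weight vector. This proves (1).

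For (2), fix $l$ and $j$, and let $I_a,\ldots,I_b$ be the grid intervals that meet $J_{lj}$. If $k$ is a neighbour of $l$, then $J_{kj}$ meets one of them. If $J_{kj}$ lies to the left of $J_{lj}$, its right endpoint is in $I_a$. Otherwise its right endpoint is in $I_b$, or $J_{kj}$ is the unique rank interval containing $b/N$. So the points $\bF_n(\bX_k)$ of all neighbours of $l$ lie in at most $3^d$ cubes.

Choose one index $k$ with $\bX_k\in S$ from each of the $\hat O_{n,N}$ occupied cubes. Every $l$ is a neighbour of at most $3^d$ chosen indices, so the numbers $M_k$ of the chosen indices sum to at most $3^dn$. At most $3^dn/M$ of them exceed $M$.
\end{proof}

The first part bounds the noise term
\[
Q_{n,N}:=\frac1n\sum_\bi\Big\|\sum_kw_{k\bi}\big(\psi(Y_k)-m(\bX_k)\big)\Big\|.
\]

\begin{lem}\label{lem:upper}
We have
\begin{equation}\label{eq:basic}
\tfrac13\big|\hz_{n,N}-\zeta^1(A)\big|\le Q_{n,N}+\osc_{n,N}(m)+\delta_{n,N}+\big|\bar m_n-\tfrac13\zeta^1(A)\big|
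\end{equation}
and $\E_{\bX}Q_{n,N}\le\frac12(2^d\hat O_{n,N}/n)^{1/2}$. Almost surely, for all large $n$ and all $N\le n$,
\begin{equation}\label{eq:noise}
Q_{n,N}\le\tfrac12\big(2^d\hat O_{n,N}/n\big)^{1/2}+\varepsilon_n .
\end{equation}
\end{lem}

\begin{proof}
The quantity $\frac1n\sum_{k,\bi}w_{k\bi}\|\sum_l\pi_{l\bi}m(\bX_l)\|$ differs from $T_{n,N}$ by at most $Q_{n,N}$, and from $\bar m_n$ by at most $\osc_{n,N}(m)$. Together with Lemma \ref{lem:rep} this gives \eqref{eq:basic}.

Group the observations with $\bX_k\in S$ into classes $c$ of size $n_c$ with a common weight vector $(w_{c\bi})_\bi$. The conditional variance of $\psi_y(Y_k)$ is at most $\frac14\ind_S(\bX_k)$. Hence
\[
\E_{\bX}Q_{n,N}\le\frac1{2n}\sum_\bi\Big(\sum_cn_cw_{c\bi}^2\Big)^{1/2}
\le\frac1{2n}\sum_c\sqrt{n_c}\sum_\bi w_{c\bi}
\le\frac1{2n}\big(2^d\hat O_{n,N}\,n\big)^{1/2},
\]
where the last step uses the Cauchy--Schwarz inequality and Lemma \ref{lem:count}(1). Changing one response changes $Q_{n,N}$ by at most $1/n$, so \eqref{eq:noise} follows from the conditional form of \eqref{eq:conc}.
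\end{proof}

It remains to compare $\hat O_{n,N}/n$ with the number $\kappa_{n,N}$ from \eqref{eq:kappa}. When $N$ is much larger than $\sqrt n$, the points $\bF_n(\bX_k)$ and $\bF(\bX_k)$ may be many cubes apart. The proof therefore uses the fact that both maps are monotone in each coordinate.

\begin{lem}\label{lem:occ}
For every $B\in\mathbb N$,
\[
\frac{\kappa_{n,N}}2\le B^d\,\frac{\hat O_{n,N}}n+\frac dB+o(1)
\qquad\text{and}\qquad
\frac{\hat O_{n,N}}n\le(B+2)^d\kappa_{n,N}+\frac dB+o(1).
\]
\end{lem}

\begin{proof}
Let $O_{n,N}$ be the number of cubes that contain a point $\bF(\bX_k)$ with $\bX_k\in S$. These points lie in $(0,1]^d$ almost surely. One observation changes $O_{n,N}$ by at most $1$, and $\frac12\min\{np,1\}\le1-(1-p)^n\le\min\{np,1\}$ for $p\in\I$. By \eqref{eq:conc},
\begin{equation}\label{eq:O}
\tfrac12\kappa_{n,N}-o(1)\le O_{n,N}/n\le\kappa_{n,N}+o(1).
\end{equation}

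\emph{First inequality.} Fix $j$. Group all $n$ observations according to the interval $I_a$ that contains $F_{nj}(X_{kj})$. For a non-empty group, let $t_a$ be the number of grid intervals hit by its values $F_j(X_{kj})$. Since $F_j$ and $F_{nj}$ are both non-decreasing, $\sum_a(t_a-1)\le N-1$. Thus at most $N/B$ groups have $t_a>B$.

In each such group, let $x$ and $x'$ be the smallest and largest value of $X_{kj}$, and discard the observations with $X_{kj}>x$. Their number is $n(F_{nj}(x')-F_{nj}(x))<n/N$. Doing this for every $j$ discards at most $dn/B$ observations. The remaining observations whose points $\bF_n(\bX_k)$ share a cube have their points $\bF(\bX_k)$ in at most $B^d$ cubes. Hence $O_{n,N}\le B^d\hat O_{n,N}+dn/B$, and \eqref{eq:O} applies.

\emph{Second inequality.} Start again with all observations, and fix $j$ and $b$. Call an observation with $F_j(X_{kj})\in I_b$ regular if $F_j(X_{kj}-)\ge\frac{b-1}N$. The other observations with $F_j(X_{kj})\in I_b$ all have the same $j$-th coordinate. The number $n_b$ of regular ones is binomial, with success probability at most $\PP(\frac{b-1}N\le U_j\le\frac bN)=\frac1N$.

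Put $t=\lfloor Bn/N\rfloor+1$. Among the regular observations keep only the $t$ with the largest $X_{kj}$, breaking ties arbitrarily. If $x\le x'$ are the values of two of these, every observation with $X_{kj}\in(x,x']$ is regular and kept. So $F_{nj}(x')-F_{nj}(x)\le(t-1)/n\le B/N$. Including the non-regular observations, the remaining values $F_{nj}(X_{kj})$ with $F_j(X_{kj})\in I_b$ therefore hit at most $B+2$ grid intervals. It follows that
\[
\hat O_{n,N}\le(B+2)^dO_{n,N}+\sum_{j=1}^dZ_j,\qquad Z_j:=\sum_b(n_b-t)^+ .
\]
Since $(n_b-t)^+\le n_b(n_b-1)/t$, we have $\E Z_j\le n^2/(Nt)\le n/B$. One observation changes $Z_j$ by at most $1$. So $Z_j/n\le1/B+o(1)$ by \eqref{eq:conc}, and \eqref{eq:O} finishes the proof.
\end{proof}

\section{A necessary and sufficient condition for consistency}

The preceding results combine to give the main theorem.

\begin{thm}\label{thm:main}
Let $(\bX,Y)$ have an arbitrary distribution on $\mathbb R^{d+1}$, with multilinear copula $A$. There is an event of probability one on which the following holds simultaneously for all resolution sequences. We have
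\[
\liminf_{n\to\infty}\hz_{n,N(n)}\ge\zeta^1(A),
\]
and along every infinite set of sample sizes the following statements are equivalent:
\begin{enumerate}
\item[(a)] $\hz_{n,N(n)}\to\zeta^1(A)$;
\item[(b)] $\hat O_{n,N(n)}/n\to0$;
\item[(c)] $\kappa_{n,N(n)}\to0$.
\end{enumerate}
For a deterministic resolution sequence, strong consistency and consistency in probability are therefore both equivalent to (c).
\end{thm}

\begin{proof}
For $\eta\in(0,1)$ put $p(\eta)=\PP(\bX\in S,\ \alpha(\bX)<\eta)$, and let $p_n(\eta)$ be the corresponding relative frequency in the sample. We work on the event on which $p_n(\eta)\to p(\eta)$ for all rational $\eta$, \eqref{eq:noise} holds eventually, and the following arrays tend to zero: the last three terms of \eqref{eq:basic}, the remainder in Proposition \ref{prop:exp}, and the remainders in Lemma \ref{lem:occ} for all $B$. This event has probability one and does not depend on the resolution sequence.

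The bound on the lower limit follows from Proposition \ref{prop:exp}. Letting first $n$ and then $B$ tend to infinity in Lemma \ref{lem:occ} shows that (b) and (c) are equivalent. By Lemma \ref{lem:upper}, (b) implies (a).

Suppose that (b) fails, so that $\beta:=\limsup\hat O_{n,N(n)}/n>0$ along the given sample sizes. If $M_k\le M$ and $w_{k\bi}>0$, then $\pi_\bi$ has at most $M$ non-zero entries. Lemma \ref{lem:gap} and Lemma \ref{lem:count}(2) therefore give
\[
\Gamma_{n,N}\ge\frac{2\eta^M}n\,\#\{k:M_k\le M,\ \alpha(\bX_k)\ge\eta\}
\ge2\eta^M\Big(\frac{\hat O_{n,N}}n-\frac{3^d}M-p_n(\eta)\Big).
\]
By Lemma \ref{lem:gap}, $p(\eta)\to0$ as $\eta\downarrow0$. Choose $M$ and a rational $\eta$ with $3^d/M+p(\eta)<\beta$. Then $\limsup\Gamma_{n,N(n)}>0$, and (a) fails by Proposition \ref{prop:exp}.

Finally, let the sequence be deterministic and suppose that (c) fails. Choose a subsequence on which $\kappa_{n,N(n)}$ is bounded away from zero. Consistency in probability would give a further subsequence along which (a) holds almost surely, contradicting the equivalence just proved.
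\end{proof}

From now on we simply speak of consistency. Condition (c) involves the distribution only through the measure
\[
\nu:=\PP\big(\bF(\bX)\in\cdot\,,\ \bX\in S\big).
\]
Let $\mathcal N(N,\varepsilon)\ge1$ be the least number of cubes $R_N^\bi$ that cover all but $\varepsilon$ of the mass of $\nu$. The number
\[
d_\nu:=\lim_{\varepsilon\downarrow0}\limsup_{N\to\infty}\frac{\log\mathcal N(N,\varepsilon)}{\log N}\in[0,d]
\]
is the upper capacity of $\nu$ in the sense of Ledrappier (see \cite{Young}).

\begin{cor}\label{cor:thresh}
Let $N=N(n)$ be a deterministic resolution sequence.
\begin{enumerate}
\item The estimator is consistent for all distributions if and only if $N^d/n\to0$. For $N=\lfloor n^s\rfloor$ this means $0<s<\frac1d$.
\item If $\nu$ is not singular with respect to $\lambda^d$, consistency is equivalent to $N^d/n\to0$. If $\nu$ is singular, it suffices that $N^d/n$ be bounded.
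\item If $Y$ is a function of $\bX$, or if $\bX$ is discrete, the estimator is always consistent.
\item For $N=\lfloor n^s\rfloor$ with $0<s\le1$, it is consistent if $sd_\nu<1$ and inconsistent if $sd_\nu>1$.
\end{enumerate}
\end{cor}

\begin{proof}
We always have $\kappa_{n,N}\le N^d/n$. If $\nu$ is not singular, then $\nu\ge f\lambda^d$ for some $f$ with $0\le f\le1$ and $\int f\,d\lambda^d>0$. Summing over the cubes gives $\kappa_{n,N}\ge\min\{1,N^d/n\}\int f\,d\lambda^d$. This proves the first half of (2). It also proves (1), by considering independent uniform variables.

Next, note that
\begin{equation}\label{eq:cover}
\kappa_{n,N}\le\varepsilon+\mathcal N(N,\varepsilon)/n .
\end{equation}
If $\nu$ is singular, all but $\varepsilon$ of its mass lies in a compact Lebesgue null set. The proportion of cubes meeting this set tends to zero as $N\to\infty$, which proves the second half of (2). In (3), the measure $\nu$ is zero or discrete, so $\mathcal N(N,\varepsilon)$ is bounded in $N$.

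The first half of (4) also follows from \eqref{eq:cover}. Conversely, if $\kappa_{n,N}\le\varepsilon$, the cubes of mass greater than $1/n$ cover all but $\varepsilon$ of $\nu$. Thus consistency implies $\mathcal N(N(n),\varepsilon)\le n<(N(n)+1)^{1/s}$ for large $n$. As $N(n)$ runs through all positive integers, $d_\nu\le1/s$.
\end{proof}

\begin{exam}
The set $S$ matters. Let $\bX$ be uniform on $[0,\frac12]^2$ with probability $\frac12$, and uniform on the diagonal of $[\frac12,1]^2$ otherwise. Let $Y=X_1$ on one of these two pieces. On the other piece, let $Y$ be independent of $\bX$ and uniform on the corresponding half of $\I$. If the independent piece is the square, consistency holds exactly when $N/\sqrt n\to0$. If it is the diagonal, consistency holds exactly when $N/n\to0$.
\end{exam}

For responses with atoms, \cite[Section 7]{GJT} proposes the normalized measure $\tilde\zeta^1:=\zeta^1(A)/\zeta^1(C)$, where $C$ is the multilinear copula of $(Y,Y)$. This proposal works as intended.

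\begin{cor}\label{cor:ties}
Let $Y$ be non-constant. Then $\tilde\zeta^1\in[0,1]$. It equals $0$ exactly under independence, and $1$ exactly when $Y$ is almost surely a function of $\bX$. The ratio of the checkerboard estimators for $(\bX,Y)$ and $(Y,Y)$ is strongly consistent for $\tilde\zeta^1$ if and only if $\kappa_{n,N(n)}\to0$.
\end{cor}

\begin{proof}
We have $\zeta^1(A)=0$ if and only if $\bU$ and $V$ are independent, that is, if and only if $\bX$ and $Y$ are independent. Applied to $(Y,Y)$, this shows $\zeta^1(C)>0$. Lemma \ref{lem:rep} gives
\[
\zeta^1(C)=3\,\E\|\psi(Y)\|=\zeta^1(A)+6\,\E\alpha(\bX).
\]
By Lemma \ref{lem:gap}, the last term is non-negative and vanishes exactly when $\PP(\bX\in S)=0$. The estimator of $\zeta^1(C)$ is consistent by Corollary \ref{cor:thresh}(3), so the last assertion follows from Theorem \ref{thm:main}.
\end{proof}

Proposition \ref{prop:exp} also describes what happens when consistency fails. Write $\gamma_c(\bx)$ for $\gamma(\bx,\pi)$ when $\pi$ consists of $c$ equal entries.

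\begin{thm}\label{thm:poisson}
Let $d\ge2$, let $F_1,\ldots,F_d$ be continuous, and suppose that $A^d$ has a density $f$. Let $N(n)$ be deterministic, with $N(n)\le n^{s}$ for some $s<1$ and $n/N(n)^d\to\ell\in[0,\infty)$. Then, almost surely,
\[
\hz_{n,N(n)}\longrightarrow\zeta^1(A)+3\,\E\gamma_{1+P}(\bX),
\]
where, given $\bX$, the variable $P$ is Poisson with mean $\ell f(\bF(\bX))$.
\end{thm}

The proof is given in Appendix \ref{app}. If $Y$ is continuous and $\ell=0$, the limit is $3\,\E\|\psi(Y)\|=1$. For $\frac1d<s<1$ the estimator then reports complete dependence, whatever the true value is.

We finally show that the whole linkage is estimated consistently. For a copula $C$, define $\Psi_C=(\Psi_{C,1},\ldots,\Psi_{C,d})$ by $\Psi_{C,1}(\bu)=u_1$ and by letting $\Psi_{C,j+1}(\bu)$ be the $u_{j+1}$-quantile of $K_{C^{j+1}}(\Psi_{C,1}(\bu),\ldots,\Psi_{C,j}(\bu),\cdot)$. This map sends $\lambda^d$ to $\mu_{C^d}$. By \cite[Lemma 3.3 and Definition 4.1]{GJT}, the distance between the linkages of $C$ and $C'$ is
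\[
D_1(C,C')=\int_{\I^d}\|m_C\circ\Psi_C-m_{C'}\circ\Psi_{C'}\|\,d\lambda^d ,
\]
and $|\zeta^1(C)-\zeta^1(C')|\le3D_1(C,C')$. Let $\hat O^*_{n,N}$ be the number of cubes containing some $\bF_n(\bX_k)$. It is computable from the data, and $\hat O_{n,N}\le\hat O^*_{n,N}\le N^d$. The idea of the next proof, that convergence of conditional laws carries over to Knothe--Rosenblatt maps, is that of \cite{BPP}. For $d=1$ see also \cite{AW}.

\begin{thm}\label{thm:D1}
For every distribution of $(\bX,Y)$, with probability one, $D_1(\hat A_{n,N(n)},A)\to0$ for all resolution sequences with $\hat O^*_{n,N(n)}/n\to0$. This includes all those with $N(n)^d/n\to0$.
\end{thm}

\begin{proof}
Write $C_n=\hat A_{n,N(n)}$. We use induction on $d$. For $1\le j<d$, the vector $((X_1,\ldots,X_j),X_{j+1})$ has multilinear copula $A^{j+1}$ and empirical checkerboard $C_n^{j+1}$, and its predictors occupy at most $\hat O^*_{n,N}$ cubes. By \eqref{eq:W1} and the induction hypothesis,
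\[
\int|\Psi_{C_n,j+1}-\Psi_{A,j+1}|\,d\lambda^d=D_1(C_n^{j+1},A^{j+1})\to0 .
\]
Thus $\Psi_{C_n}\to\Psi_A$ in $L^1$. For $d=1$ this is trivial.

For each rational $\varepsilon>0$, fix a Lipschitz map $g$, with constant $L$, such that $\int\|m_A-g\|\,d\mu_{A^d}<\varepsilon$. Lemma \ref{lem:rep}(2) and \eqref{eq:osc} with $h=m$ yield
\[
\int\|m_{C_n}-g\|\,d\mu_{C_n^d}\le Q_{n,N}+\frac1n\sum_ke(\bX_k)+(1+2L)\delta_{n,N}.
\]
By \eqref{eq:noise} and the strong law, the upper limit of the right-hand side is at most $\varepsilon$. Moreover,
\[
D_1(C_n,A)\le\int\|m_{C_n}-g\|\,d\mu_{C_n^d}+L\int|\Psi_{C_n}-\Psi_A|\,d\lambda^d+\varepsilon .
\]
Hence $\limsup D_1(C_n,A)\le2\varepsilon$.
\end{proof}

\section{The choice of the resolution}

We read (Q3) as a question about the worst-case error of the checkerboard estimator. For $L\ge1$, let $\mathcal P_L$ be the class of distributions for which $m_A$ agrees $\mu_{A^d}$-almost everywhere with an $L$-Lipschitz map $\I^d\to L^1(\I)$. Put
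\[
\mathcal R_{n,N}:=\sup_{\mathcal P_L}\E\big|\hz_{n,N}-\zeta^1(A)\big| .
\]
For $d=1$ and $N$ of order $n^{1/3}$, the upper bound below recovers the rate of \cite{AW}.

\begin{thm}\label{thm:rate}
There are constants $c_1,c_2>0$, depending only on $d$ and $L$, such that for all $1\le N\le n$
\[
c_1\Big(\frac1N+r_{n,N}\Big)\le\mathcal R_{n,N}\le c_2\Big(\frac1N+r_{n,N}\Big),\qquad r_{n,N}:=\min\Big\{1,\sqrt{N^d/n}\Big\}.
\]
Hence $s=\frac1{d+2}$ is the unique optimal exponent, with error of order $n^{-1/(d+2)}$. The exponent $s=\frac1{d+1}$ gives the order $n^{-1/(2d+2)}$.
\end{thm}

\begin{proof}
Apply \eqref{eq:osc} with $h=m$ and with $g$ the Lipschitz version of $m_A$. Then $e(\bX)=0$ almost surely, so $\osc_{n,N}(m)\le2L\delta_{n,N}$. Taking expectations in \eqref{eq:basic} gives
\[
\tfrac13\mathcal R_{n,N}\le\tfrac12\sqrt{2^dN^d/n}+(1+2L)\Big(\frac{2\rho}{\sqrt n}+\frac1N\Big)+\frac1{\sqrt n}.
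\]
Since also $\mathcal R_{n,N}\le1$, the upper bound follows. The lower bound uses only comonotonicity and independence, and is proved in Appendix \ref{app}.
\end{proof}

Because Theorem \ref{thm:main} holds for all sequences at once, the resolution may be chosen from the data. The following rule needs no exponent and adapts to the dimension of the support.

\begin{cor}
Let $\hat N$ be the smallest minimizer of $1/N+(\hat O^*_{n,N}/n)^{1/2}$ over $N\in\{1,\ldots,n\}$. Then $\hz_{n,\hat N}\to\zeta^1(A)$ and $D_1(\hat A_{n,\hat N},A)\to0$ almost surely, for every distribution. Suppose in addition that the distribution lies in $\mathcal P_L$ and that the law of $\bF(\bX)$ charges only $\mathcal O(N^{d_0})$ cubes $R_N^\bi$ for some $d_0>0$. Then, almost surely,
\[
\hz_{n,\hat N}-\zeta^1(A)=\mathcal O\big(n^{-1/(d_0+2)}\big).
\]
\end{cor}

\begin{proof}
Inserting $N=\lfloor n^{1/(d+2)}\rfloor$ shows that the minimum tends to zero. So $\hat N\to\infty$ and $\hat O^*_{n,\hat N}/n\to0$, and Theorems \ref{thm:main} and \ref{thm:D1} apply.

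Under the additional assumptions, \eqref{eq:basic}, \eqref{eq:noise} and \eqref{eq:conc} eventually bound the error by a constant times the sum of the minimum and $\varepsilon_n$. For $N=\lfloor n^{1/(d_0+2)}\rfloor$ we eventually have $\Delta_n<1/N$. Each $\bF_n(\bX_k)$ then lies in a charged cube or in one adjacent to it, so $\hat O^*_{n,N}=\mathcal O(N^{d_0})$. The minimum is therefore $\mathcal O(n^{-1/(d_0+2)})$, and so is $\varepsilon_n$.
\end{proof}

\section{Concluding remarks}

Once $N\to\infty$, the checkerboard estimator can fail in only one way. It overestimates $\zeta^1$ when a positive fraction of the observations with a non-degenerate conditional law lies in sparsely occupied cubes. The condition $N\to\infty$ cannot be dropped in general, as \eqref{eq:cap} below shows.

Theorem \ref{thm:rate} compares the resolutions of this particular estimator and makes no claim about other estimators. It is also a statement about orders of magnitude, so it does not exclude that $s=\frac1{d+1}$ performs better at moderate sample sizes or under strong dependence.

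\appendix
\section{Additional proofs}\label{app}

\begin{proof}[Proof of Theorem \ref{thm:poisson}]
Put $\bU_k=\bF(\bX_k)$. Almost surely there are no ties among the predictors. Let $c_k$ be the number of indices $l$ for which $\bF_n(\bX_l)$ lies in the same cube as $\bF_n(\bX_k)$.

\emph{Step 1: fractional weights.} At most $dN$ observations have positive weight in more than one cube, and each of them has positive weight in at most $2^d$ cubes. Let $\mathcal J$ be the set of these cubes. Outside $\mathcal J$ we have $w_{k\bi}=\ind\{\bF_n(\bX_k)\in R_N^\bi\}$. By Lemma \ref{lem:gap}, the cubes in $\mathcal J$ contribute at most
\[
\frac1{2n}\sum_{\bi\in\mathcal J}\sqrt{W_\bi}\le\frac12\sqrt{2^ddN/n}\to0
\]
to $\Gamma_{n,N}$. The same bound holds when the weights are replaced by these indicators. Hence $\Gamma_{n,N}-\frac1n\sum_k\gamma_{c_k}(\bX_k)\to0$.

Since $0\le\gamma_c\le1/(2\sqrt c)$, Proposition \ref{prop:exp} reduces the theorem to the following claim. For each $c\in\mathbb N$ and $g=\gamma_c\circ\bF^-$, almost surely,
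\begin{equation}\label{eq:poi}
\frac1n\sum_kg(\bU_k)\ind\{c_k=c\}\longrightarrow\int gf\,e^{-\ell f}\frac{(\ell f)^{c-1}}{(c-1)!}\,d\lambda^d ,
\end{equation}
where $0^0=1$.

\emph{Step 2: deterministic grids.} Put $\eta_n=1/\log n$. Let $\mathcal G_n$ be the family of product partitions of $(0,1]^d$ in which each axis is cut into $N$ right-closed intervals, with endpoints in $n^{-4}\mathbb Z$ and lengths within $\eta_n/N$ of $1/N$. It has at most $n^{4dN}$ elements. For $t\in\mathcal G_n$, let $Z_n(t)$ be the left-hand side of \eqref{eq:poi}, with $c_k$ replaced by the number of points $\bU_l$ in the cell of $t$ containing $\bU_k$. If $p_t(\bu)$ is the $\mu_{A^d}$-measure of the cell containing $\bu$, then
\[
\E Z_n(t)=\int gf\binom{n-1}{c-1}p_t^{\,c-1}(1-p_t)^{n-c}\,d\lambda^d .
\]
For any choice of $t_n\in\mathcal G_n$ we have $np_{t_n}(\bu)\to\ell f(\bu)$ at every Lebesgue point of $f$. By dominated convergence, $\E Z_n(t)$ tends to the right-hand side of \eqref{eq:poi}, uniformly in $t\in\mathcal G_n$.

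Moving one observation affects at most two cells, and each cell contributes between $0$ and $c/n$ to $Z_n(t)$. By \eqref{eq:McD},
\[
\PP\Big(\max_{t\in\mathcal G_n}|Z_n(t)-\E Z_n(t)|>\varepsilon\Big)\le2n^{4dN}e^{-n\varepsilon^2/(2c^2)}.
\]
This is summable because $N\le n^s$. So $Z_n(t)$ converges to the same limit almost surely, uniformly in $t$.

\emph{Step 3: the rank grid.} Cut axis $j$ at the order statistics of $U_{1j},\ldots,U_{nj}$ of ranks $\lfloor an/N\rfloor$, $a=1,\ldots,N-1$. The resulting partition produces exactly the counts $c_k$. Almost surely, for large $n$, no two observations are within $n^{-4}$ of each other in any coordinate, because this has probability at most $dn^{-2}$. Rounding the cuts up to $n^{-4}\mathbb Z$ then leaves the counts unchanged.

Before rounding, each interval length has a $\mathrm{Beta}(b,n+1-b)$ law with $|b-n/N|\le2$. The distribution function of this law at $x$ is $\PP(\mathrm{Bin}(n,x)\ge b)$. By the Chernoff bounds, for large $n$ the length differs from $1/N$ by more than $\eta_n/(2N)$ with probability at most $2\exp(-c'\eta_n^2n/N)$, where $c'>0$ is absolute. This remains summable after multiplication by $dN$. So the rounded partition eventually belongs to $\mathcal G_n$ almost surely, and \eqref{eq:poi} follows from Step 2.
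\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:rate}]
Let $H_b$ be the distribution function of the uniform law on $I_b$. The conditional distribution functions of an $N$-checkerboard copula are mixtures of $H_1,\ldots,H_N$, and each $H_b$ has total weight $1/N$. Write $\{Ny\}$ for the fractional part of $Ny$. The triangle inequality and a direct calculation give
\begin{equation}\label{eq:cap}
\hz_{n,N}\le\frac3N\sum_{b=1}^N\int_0^1|H_b(y)-y|\,dy
=1-\frac6N\int_0^1\big(\min(y,\{Ny\})-y\{Ny\}\big)\,dy\le1-\frac1{2N}.
\end{equation}
Indeed, the last integral is $\frac16$ for $N=1$ and $\frac1{12}$ for $N\ge2$. (The value $1-\frac1{2N}$ for the diagonal checkerboard also appears in \cite{Siburg}.) Let $X_1=\cdots=X_d=Y$ be uniform. Then $m_A(\bu)(y)=\ind\{u_1\le y\}-y$ is $1$-Lipschitz in $\bu$, and $\zeta^1(A)=1$. Hence $\mathcal R_{n,N}\ge1/(2N)$.

Now let $X_1,\ldots,X_d,Y$ be independent and uniform, so that $m_A=0$. For $Z=\sum_l\pi_{l\bi}\psi_y(Y_l)$ we have $\E_{\bX}Z^2=y(1-y)|\pi_\bi|_2^2$ and $\E_{\bX}Z^4\le3|\pi_\bi|_2^4$. H\"older's inequality gives
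\[
\E_{\bX}|Z|\ge\frac{(\E_{\bX}Z^2)^{3/2}}{(\E_{\bX}Z^4)^{1/2}}\ge\frac{(y(1-y))^{3/2}}{\sqrt3}\,|\pi_\bi|_2 .
\]
Moreover, $|\pi_\bi|_2\ge M_k^{-1/2}$ whenever $w_{k\bi}>0$. By symmetry and Jensen's inequality, $\E T_{n,N}\ge c_3(\E M_1)^{-1/2}$ with an absolute constant $c_3>0$.

The ranks of two neighbours differ by at most $2n/N$ in every coordinate. The $d$ rank vectors are independent uniform permutations, so two distinct indices are neighbours with probability at most $(8/N)^d$. Thus $\E M_1\le1+8^dn/N^d$. By Lemma \ref{lem:rep}, there is $c_4>0$, depending only on $d$, such that
\[
\mathcal R_{n,N}\ge c_4r_{n,N}-\frac3N-\frac{6\rho}{\sqrt n}.
\]
Distinguishing $N\le\sqrt n$ from $N>\sqrt n$ shows that $n^{-1/2}\le1/N+n^{-1/4}r_{n,N}$. Since $1/N\le2\mathcal R_{n,N}$, we obtain
\[
(7+12\rho)\,\mathcal R_{n,N}\ge\big(c_4-6\rho n^{-1/4}\big)r_{n,N}.
\]
Together with $\mathcal R_{n,N}\ge1/(2N)$, this proves the lower bound for all $n$ above a constant depending only on $d$. For the remaining $n$ it follows from $\mathcal R_{n,N}\ge1/(2n)$.
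\end{proof}

\begin{thebibliography}{99}

\bibitem{ALFT} J. Ansari, P. B. Langthaler, S. Fuchs, W. Trutschnig. Quantifying and estimating dependence via sensitivity of conditional distributions. arXiv:2308.06168.

\bibitem{AW} J. Ansari, J. Wiesel. Dependence measures via adapted optimal transport: stability and rates of convergence. arXiv:2606.07354.

\bibitem{AC} M. Azadkia, S. Chatterjee. A simple measure of conditional dependence. \emph{Ann. Statist.} 49 (2021), 3070--3102.

\bibitem{BBBW} J. Backhoff, D. Bartl, M. Beiglb\"ock, J. Wiesel. Estimating processes in adapted Wasserstein distance. \emph{Ann. Appl. Probab.} 32 (2022), 529--550.

\bibitem{BPP} M. Beiglb\"ock, G. Pammer, A. Posch. The Knothe--Rosenblatt distance and its induced topology. arXiv:2312.16515.

\bibitem{DG} L. Devroye, L. Gy\"orfi. \emph{Nonparametric Density Estimation: The $L_1$ View}. Wiley, 1985.

\bibitem{DGL} L. Devroye, L. Gy\"orfi, G. Lugosi. \emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.

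\bibitem{GNR} C. Genest, J. G. Ne\v{s}lehov\'a, B. R\'emillard. Asymptotic behavior of the empirical multilinear copula process under broad conditions. \emph{J. Multivariate Anal.} 159 (2017), 82--110.

\bibitem{GJT} F. Griessenberger, R. R. Junker, W. Trutschnig. On a multivariate copula-based dependence measure and its estimation. \emph{Electron. J. Stat.} 16 (2022), 2206--2251. arXiv:2109.12883.

\bibitem{JGT} R. R. Junker, F. Griessenberger, W. Trutschnig. Estimating scale-invariant directed dependence of bivariate distributions. \emph{Comput. Statist. Data Anal.} 153 (2021), 107058.

\bibitem{LN} G. Lugosi, A. Nobel. Consistency of data-driven histogram methods for density estimation and classification. \emph{Ann. Statist.} 24 (1996), 687--706.

\bibitem{Massart} P. Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.} 18 (1990), 1269--1283.

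\bibitem{McD} C. McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, Cambridge University Press, 1989, 148--188.

\bibitem{Nobel} A. Nobel. Histogram regression estimation using data-dependent partitions. \emph{Ann. Statist.} 24 (1996), 1084--1105.

\bibitem{Rockel} M. Rockel. Measures of association for approximating copulas. arXiv:2505.08045.

\bibitem{Rue} L. R\"uschendorf. On the distributional transform, Sklar's theorem, and the empirical copula process. \emph{J. Statist. Plann. Inference} 139 (2009), 3921--3927.

\bibitem{ST} K. Sch\"arer, W. Trutschnig. Estimating conditional distributions via Sklar's theorem and empirical checkerboard approximations, with consequences to nonparametric regression. arXiv:2602.01144.

\bibitem{Siburg} K. F. Siburg. Dependence measures as spectral risk measures. arXiv:2611.20028.

\bibitem{SDS} C. Strothmann, H. Dette, K. F. Siburg. Rearranged dependence measures. \emph{Bernoulli} 30 (2024), 1055--1078.

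\bibitem{T11} W. Trutschnig. On a strong metric on the space of copulas and its induced dependence measure. \emph{J. Math. Anal. Appl.} 384 (2011), 690--705.

\bibitem{Wiesel} J. Wiesel. Measuring association with Wasserstein distances. \emph{Bernoulli} 28 (2022), 2816--2832.

\bibitem{Young} L.-S. Young. Dimension, entropy and Lyapunov exponents. \emph{Ergodic Theory Dynam. Systems} 2 (1982), 109--124.

\end{thebibliography}

\end{document}
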